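# Convex Recursive Deletion Nets Have Linear Capacity on Inputs with a Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex recursive deletion (CoRD) region built from $m$ half-spaces is implemented by a two-layer threshold net with $m$ hidden neurons. The usual counting argument asks for order $m\log m$ examples to train such a net. We show that in every fixed dimension, if the inputs have a density, order $m$ examples suffice, with a constant depending on the density and the accuracy. The same holds for the class of all classifiers that are constant on the cells of some partition of space into $m$ convex sets. On such inputs CoRD nets therefore store $\Theta(m)$ random patterns, and minimizing their error on $N$ examples is consistent whenever $m\to\infty$ and $m=o(N)$. The linear sample bound fails for general two-layer nets, and from dimension three on it can fail without a density. We also show that the VC dimension of CoRD regions is $\Theta(m)$ in the plane and $\Theta(m\log 2p)$ in three-space, where $p\le m$ bounds the depth of nesting.

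## §1 Introduction

A *threshold neuron* on $\mathbb R^n$ outputs the indicator of a closed half-space. A *two-layer net* feeds the outputs of $m$ such neurons, called hidden, into one further neuron. The net *implements* the set of inputs on which this last neuron outputs 1.

Shonkwiler [15] proved that every *CoRD region*

$$S=(C_1\setminus C_2)\cup(C_3\setminus C_4)\cup\cdots,\qquad C_1\supset C_2\supset\cdots\supset C_p,\quad C_{p+1}=\emptyset, \tag{1.1}$$

can be so implemented. Here $C_0=\mathbb R^n$, and $C_k$ is the intersection of $C_{k-1}$ with $m_k\ge0$ half-spaces, open or closed. We call $\sum m_k$ the *size* and $p$ the *depth*. Cabrelli, Molter and Shonkwiler [5] gave a constructive algorithm for the corresponding classification problems.

Let $(X,Y)$ be a random pair in $\mathbb R^n\times\{0,1\}$, and take $N$ independent copies as examples. The *error* of a region $S$ is $e(S)=\Pr(1_S(X)\ne Y)$. Its *training error* $e_N(S)$ is the fraction of the examples that it misclassifies. The capacity problem asks how large $N$ must be before $e_N$ is close to $e$ throughout a class of regions. In particular it asks, as Cover [6] did for one neuron, how many randomly labelled points the class can store. The worst-case version is measured by the *VC dimension*, the largest size of a set that is *shattered*, meaning that all its labellings are realized.

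For fixed $n$, Baum and Haussler [2] bounded the VC dimension of two-layer nets by $O(m\log m)$. Sakurai [13] showed that the logarithm is needed in general. Csikós, Mustafa and Kupavskii [7] showed that for $n\ge4$ it is needed already for a single convex polytope. The logarithm also appears in the distribution-free consistency theorems for data-dependent partitions [3], [11]. These require $m\log N=o(N)$ for trees of hyperplane cuts with $m$ leaves, and $m^2\log N=o(N)$ for nearest-neighbour clustering with $m$ centres.

Our Main Theorem (§4) removes the logarithm in every dimension, provided that $X$ has a density. It covers all partitions of $\mathbb R^n$ into $m$ convex sets, however many facets the cells have. The condition for uniform convergence becomes $m=o(N)$, which is best possible. To our knowledge this was not known for CoRD regions, for trees of hyperplane cuts or for Voronoi partitions. The constants depend on the dimension, the density and the accuracy, and we do not optimize them.

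The proof rests on a count of families of disjoint sets (Main Lemma, §3). A thin cell can point in very many directions, but cells that fill space without overlapping cannot choose their directions independently. In §5 we find the VC dimension of CoRD regions in dimensions two and three, which [7] does not cover. In §6 we show that the Main Theorem extends neither to all distributions nor to all two-layer nets.

Throughout, $n\ge2$, and $C$ denotes constants that depend only on $n$. We use Hoeffding's inequality, Sauer's lemma and John's ellipsoid theorem in their standard forms.

## §2 CoRD Regions and Convex Partitions

A *list* consists of half-spaces $G_1,\dots,G_m$ and labels $c_1,\dots,c_{m+1}\in\{0,1\}$. Put $G_{m+1}=\mathbb R^n$. The list gives a point $x$ the label of the first $G_j$ containing $x$.

Lists and CoRD regions are the same thing. Given (1.1), write down the complements of its half-spaces in order. Label those belonging to $C_k$ with 0 for odd $k$ and with 1 for even $k$, and put $c_{m+1}=p \bmod 2$. Conversely, cut a list into blocks of equal labels, allowing an empty block at either end. The blocks define a nest. The region is implemented by thresholding

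$$\sum_{j=1}^{m+1}(2c_j-1)\,2^{-j}\,1_{G_j}(x)$$

at zero, so size $m$ means at most $m$ hidden neurons.

**Definition.** Let $\mathcal P_m$ be the class of sets that are unions of cells of some partition of $\mathbb R^n$ into at most $m$ convex sets.

The sets $G_j\setminus(G_1\cup\dots\cup G_{j-1})$ are convex and partition $\mathbb R^n$. Hence CoRD regions of size at most $m$ belong to $\mathcal P_{m+1}$. The class $\mathcal P_m$ also contains the decision regions of trees of hyperplane cuts with $m$ leaves. It contains those of nearest-neighbour rules with $m$ prototypes, if ties are broken by index.

## §3 Counting Disjoint Convex Sets

**Definition.** A *packing* of a family of sets is a subfamily whose members are pairwise disjoint.

**Main Lemma.** *Let $K\ge1$ and $D\ge2$. Let $\mathcal E$ be a finite family of sets of measure 1 in a space whose measure $\nu$ has total mass $M$. Suppose that*

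$$\#\{F\in\mathcal E:\nu(E\cap F)\ge\tau\}\le K\tau^{-D}\qquad(E\in\mathcal E,\ 0<\tau\le1). \tag{3.1}$$

*Then $\mathcal E$ has at most $e^{K'M}$ packings, where $K'$ depends only on $K$ and $D$.*

**Proof.** Let $\mathcal A\subset\mathcal E$ have $a\ge 1$ members. By the Cauchy–Schwarz inequality,

$$\sum_{E,F\in\mathcal A}\nu(E\cap F)=\int\Big(\sum_{E\in\mathcal A}1_E\Big)^2d\nu\ge\frac{a^2}{M}.$$

So some $E\in\mathcal A$ has $\sum_{F\in\mathcal A}\nu(E\cap F)\ge a/M$. Let $\Delta$ be the number of positive terms in this sum, including the term $F=E$. By (3.1), the $j$th largest term is at most $(K/j)^{1/D}$. Hence $a/M\le2K^{1/D}\Delta^{1-1/D}$, that is,

$$\Delta\ge(a/M_1)^{1+2\gamma},\qquad\text{where } M_1=2K^{1/D}M,\quad\gamma=\frac1{2(D-1)}. \tag{3.2}$$

Put $s=2/\gamma$ and define

$$w(x)=\min\{1,(sM_1/x)^{1+\gamma}\},\qquad W(a)=w(1)+\dots+w(a).$$

We show by induction on $a$ that $\mathcal A$ has at most $e^{W(a)}$ packings. If $a\le sM_1$, then $W(a)=a$ and the trivial bound $2^a$ suffices.

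Otherwise write $a=rsM_1$ with $r>1$, and let $w=w(a)=r^{-1-\gamma}$. A packing either omits $E$, or consists of $E$ and a packing of the $a-\Delta$ members that meet $E$ in measure zero. Since $w(\cdot)$ is nonincreasing, the number of packings is at most

$$e^{W(a-1)}+e^{W(a-\Delta)}\le e^{W(a)}\big(e^{-w}+e^{-\Delta w}\big).$$

By (3.2),

$$\Delta w\ge s\,r^{\gamma}\ge s(1+\gamma\log r)\ge\log2+(1+\gamma)\log r=\log(2/w).$$

Thus $e^{-\Delta w}\le w/2$. Also $e^{-w}\le1-w/2$, because $0\le w\le1$. This closes the induction. Finally,

$$W(a)\le\int_0^\infty w(x)\,dx=sM_1(1+1/\gamma).\qquad\square$$

**Remark.** The recursion comes from the count of crossing-free graphs by Ajtai, Chvátal, Newborn and Szemerédi [1], and is closely related to the method of Kleitman and Winston [10]. The volume estimate (3.2) takes the place of the planar crossing lemma, so the method can be used in any dimension.

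From now on $B$ is the closed unit ball, and $\nu$ is volume normalized so that $\nu(B)=1$. A *unit ellipsoid* is a set $E=z+TB$ with $|\det T|=1$. We write $\lambda E$ for $z+\lambda TB$.

**Ellipsoid Lemma.** *Let $Q$ be a cube with $\nu(Q)=M$. There is a finite family $\mathcal E$ of unit ellipsoids in $Q$ such that*

(a) *every convex set $A\subset Q$ with $\nu(A)\ge(3n)^n$ contains a member of $\mathcal E$, and*

(b) *$\mathcal E$ has at most $e^{CM}$ packings.*

**Proof.** Call unit ellipsoids $E$ and $F$ *close* if $E\subset2F$ and $F\subset2E$. This relation is preserved by volume-preserving affine maps.

A unit ellipsoid $z+TB\subset RB$ has $|z|\le R$, $\|T\|\le R$ and $\|T^{-1}\|\le R^{n-1}$. The identity

$$z+Tb=z'+T'\big(b+T'^{-1}((T-T')b+z-z')\big) \tag{3.3}$$

shows that two such ellipsoids are close when $|z-z'|+\|T-T'\|\le R^{1-n}$. The pair $(z,T)$ has $n^2+n$ coordinates. So a set of unit ellipsoids in $RB$, no two of them close, has at most $CR^D$ members, where $D=n^2(n+1)$.

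Let $\mathcal E$ be a maximal family of unit ellipsoids in $Q$, no two of them close. It is finite by the last bound.

Let $A$ be as in (a). By John's theorem, the interior of $A$ contains $2G$ for some unit ellipsoid $G$. By maximality, $G$ is close to some $E\in\mathcal E$. Then $E\subset2G\subset A$.

For (b) we verify (3.1). After a volume-preserving affine map, $E=B$. Suppose that $\nu(B\cap F)\ge\tau$, and let $\ell$ be the longest semi-axis of $F$. Sections of $F$ orthogonal to this axis have area at most $C/\ell$, and $B$ has width 2. Hence $\tau\le C/\ell$. Since $F$ meets $B$, it follows that $F\subset(C/\tau)B$. There are at most $C\tau^{-D}$ such members $F$, and the Main Lemma applies. $\square$

We next approximate the cells themselves. We use Bronshtein's theorem [4]: for $0<\delta<1$ there are at most $\exp(C\delta^{-(n-1)/2})$ compact convex sets such that every nonempty compact convex subset of $2nB$ lies within Hausdorff distance $\delta$ of one of them. Put

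$$\kappa=\max\{1,(n-1)/2\}.$$

**Covering Theorem.** *Let $Q$ be a cube, $m\ge1$ and $0<\varepsilon<1$. There is a collection of at most $\exp(Cm\varepsilon^{-\kappa})$ pairs $(P_0,P_1)$ of disjoint open sets with the following properties. Every pair satisfies*

$$\nu\big(Q\setminus(P_0\cup P_1)\big)\le\varepsilon\,\nu(Q),$$

*and for every $S\in\mathcal P_m$ some pair satisfies $P_1\subset S$ and $P_0\cap S=\emptyset$.*

**Proof.** Rescale so that $\nu(Q)=M=2(3n)^nm/\varepsilon$, and take $\mathcal E$ from the Ellipsoid Lemma. Given $S$, intersect the cells of its partition with $Q$. Call a cell *large* if its measure is at least $(3n)^n$. The other cells have total measure at most $\varepsilon M/2$. We describe each large cell $A$ in three steps.

*Step 1.* Record some $E\in\mathcal E$ contained in $A$, and the integer $j=\lceil\nu(A)\rceil$. Use volume-preserving coordinates, fixed in advance for each $E$, in which $E=B$. If $x\in A$, then $A$ contains the cone with apex $x$ over the central section of $B$ orthogonal to $x$. Comparing volumes gives $|x|\le Cj$.

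*Step 2.* By John's theorem, $z+TB\subset\overline A\subset z+nTB$ for some $z$ and $T$. Here $|z|,\|T\|\le Cj$, and $\|T^{-1}\|\le n$ because $B\subset A$. From a fixed net of at most $(Cj)^{n^2+n}$ pairs, record $(z',T')$ with

$$|z-z'|+\|T-T'\|\le\frac1{4n}.$$

Then $\|T'^{-1}\|\le4n/3$. Apply (3.3) in both directions. It shows that the image $A_1$ of $\overline A$ under $x\mapsto T'^{-1}(x-z')$ satisfies

$$\tfrac12B\subset A_1\subset2nB.$$

*Step 3.* Put $\delta=\varepsilon/(8n)$. Record a member $A_2$ of Bronshtein's family within distance $\delta$ of $A_1$, and let $A_3=\{x:x+\delta B\subset A_2\}$. We claim that

$$(1-4\delta)A_1\subset A_3\subset A_1, \tag{3.4}$$

where the dilation is about the origin. A common summand $\delta B$ may be cancelled from an inclusion of compact convex sets. The right inclusion therefore follows from $A_2\subset A_1+\delta B$. For the left one, a point $x\in(1-4\delta)A_1$ satisfies $x+2\delta B\subset A_1\subset A_2+\delta B$, and we cancel again.

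Let $P(A)$ be the interior of $A_3$, carried back to the original coordinates. It is determined by the recorded data. By (3.4), it lies in $A$ and omits at most a fraction $4n\delta=\varepsilon/2$ of $A$. Let $P_1$ be the union of the sets $P(A)$ over the large cells in $S$, and $P_0$ their union over the other large cells. This pair has the required properties.

It remains to count the possible records. The ellipsoids of Step 1 lie in different cells, so they form a packing of $\mathcal E$. There are at most $e^{CM}$ choices for it. List its members in a fixed order of $\mathcal E$. The integers $j$ are positive and have sum at most $M+m\le2M$, which leaves at most $2^{2M}$ sequences. Given these, Step 2 allows at most

$$\prod(Cj)^{n^2+n}\le\exp\Big(C\sum j\Big)\le e^{CM}$$

choices. Step 3 allows at most $\exp(Cm\varepsilon^{-(n-1)/2})$, and the labels of the cells allow at most $2^m$. Since $M\le Cm/\varepsilon$, the theorem follows. $\square$

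## §4 Capacity on Inputs with a Density

**Main Theorem.** *Let $\mu$ be a probability distribution on $\mathbb R^n$ with a density, and let $0<\varepsilon<1$. There is a constant $c=c(\mu,\varepsilon)$ with the following property. For every law of $(X,Y)$ with $X\sim\mu$, and all $m,N\ge1$, outside an event of probability at most*

$$\exp(cm-N\varepsilon^2/2)$$

*we have $|e_N(S)-e(S)|\le\varepsilon$ for all $S\in\mathcal P_m$. If $\mu$ is carried by the unit cube and has density at most $\beta$, one may take $c=C(\beta/\varepsilon)^\kappa$.*

**Proof.** Choose a cube $Q$ with $\mu(Q)\ge1-\varepsilon/4$. By absolute continuity there is $\varepsilon'\in(0,1)$ such that subsets of $Q$ of volume at most $\varepsilon'\nu(Q)$ have $\mu$-measure at most $\varepsilon/4$. In the bounded case take the unit cube and $\varepsilon'=\varepsilon/(4\beta)$. Apply the Covering Theorem with $\varepsilon'$. Every resulting pair has $\mu(P_0\cup P_1)\ge1-\varepsilon/2$.

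To each pair attach the events

$$F^-=\{X\in P_1,\,Y=0\}\cup\{X\in P_0,\,Y=1\},\qquad F^+=F^-\cup\{X\notin P_0\cup P_1\}.$$

Their probabilities differ by at most $\varepsilon/2$. If the pair serves for $S$, the event $\{1_S(X)\ne Y\}$ lies between them.

So if $e_N(S)>e(S)+\varepsilon$, the frequency of $F^+$ among the examples exceeds its probability by more than $\varepsilon/2$. If $e_N(S)<e(S)-\varepsilon$, the frequency of $F^-$ falls short of its probability by more than $\varepsilon/2$. By Hoeffding's inequality, each of these deviations has probability at most $e^{-N\varepsilon^2/2}$. Summing over the pairs gives the result with $c=C\varepsilon'^{-\kappa}$. $\square$

By *random labels* we mean fair coin tosses independent of the inputs. With random labels every region has error $1/2$.

**Corollary A.** *Let $N$ inputs be drawn from a distribution $\mu$ with a density and given random labels.*

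(a) *If $N\le m$, then almost surely some CoRD region of size at most $m$ classifies all of them correctly.*

(b) *If $N\ge128\,c(\mu,\tfrac14)\,m$, then with probability at least $1-e^{-N/64}$ every CoRD region of size at most $m$ misclassifies at least a quarter of them.*

**Proof.** For (a), order the points along a generic direction and remove them one at a time by parallel half-spaces. For (b), apply the Main Theorem to $\mathcal P_{m+1}$ with $\varepsilon=1/4$. $\square$

Let $e^*$ be the Bayes error, the minimum of $e(S)$ over Borel sets.

**Corollary B.** *Suppose that $X$ has a density and that $m_N=o(N)$. Then*

$$\sup_{S\in\mathcal P_{m_N+1}}|e_N(S)-e(S)|\to0\quad\text{almost surely.} \tag{4.1}$$

*Moreover $e(S_N)\to e^*$ almost surely in each of the following cases.*

(a) *$m_N\to\infty$, and $S_N$ minimizes $e_N$ over the CoRD regions of size at most $m_N$.*

(b) *$S_N$ is given by majority vote in the cells of a partition of $\mathbb R^n$ into at most $m_N$ convex sets. The partition may depend on the inputs and labels in any way, provided that for every $\gamma>0$ the cells of diameter at least $\gamma$ have total $\mu$-measure tending to zero almost surely.*

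**Proof.** The Main Theorem and the Borel–Cantelli lemma give (4.1). In both cases $S_N$ minimizes $e_N$ over a subclass of $\mathcal P_{m_N+1}$. So it suffices to show that the least error in that subclass tends to $e^*$.

Fix $\varepsilon>0$. Approximate an optimal region and its complement from inside by compact sets, and cover these by small closed cubes. This gives disjoint finite unions of cubes $R_1$ and $R_0$ such that every region containing $R_1$ and missing $R_0$ has error at most $e^*+\varepsilon$. We may assume both are nonempty, since otherwise $\emptyset$ or $\mathbb R^n$ will do. Let $\gamma>0$ be their distance.

In case (b), take the union of the cells that meet $R_1$. It meets $R_0$ only within cells of diameter at least $\gamma$. Its error is therefore at most $e^*+\varepsilon+o(1)$.

In case (a), take alternating convex hulls (compare [5]). With the index of $R$ read modulo 2, put

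$$C_0=\mathbb R^n,\qquad C_{k+1}=\operatorname{co}(C_k\cap R_{k+1}).$$

These are nested polytopes. Let $k\ge1$, and let $x$ be a point of largest norm in $C_{k+1}$. It is an extreme point, so it lies in $C_k\cap R_{k+1}$. It is a convex combination $\sum w_iy_i$ of points $y_i\in C_k\cap R_k$, and

$$\sum w_i|y_i|^2=|x|^2+\sum w_i|y_i-x|^2\ge|x|^2+\gamma^2.$$

The largest squared norm thus drops by $\gamma^2$ at each step, and the nest terminates. The last $C_k$ containing a point of $R_1$ has odd index, and for a point of $R_0$ it has even index. Hence (1.1) contains $R_1$ and misses $R_0$. Its size is at most $m_N$ for large $N$. $\square$

**Remark.** The condition $m_N=o(N)$ is necessary for (4.1). With random labels, enclose $\min\{\lfloor m_N/2\rfloor,\lfloor N/3\rfloor\}$ of the positive examples in thin parallel slabs. The union of the slabs is a CoRD region. Its training error is $\frac12-\min\{\frac{m_N}{2N},\frac13\}+o(1)$ almost surely.

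## §5 Capacity on Arbitrary Inputs

In the plane the linear bound holds for every point set.

**Planar Theorem.** *For $n=2$, the VC dimension of $\mathcal P_m$ is $O(m)$.*

**Proof.** Call a partition of a finite planar set *crossing-free* if its blocks have pairwise disjoint convex hulls. A set of $q$ points in general position has at most $C^q$ such partitions. This follows from [1], and Sharir and Welzl [14] give the bound $O(12.24^q)$.

We count the crossing-free partitions of an $N$-point set into at most $m$ blocks. All of them survive a small perturbation. We may therefore assume general position and distinct abscissas.

Let $K_1,K_2,\dots$ be the hulls of the blocks. Call two hulls *neighbours* if some vertical line meets them consecutively. Sweep a vertical line from left to right. At most two new consecutive pairs appear when a hull enters, and at most one when a hull leaves. So there are at most $3m$ pairs of neighbours.

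Mark the leftmost and rightmost points of each block. For each pair of neighbours choose a shortest segment joining them. Each endpoint lies in the hull of at most two points of its block, and we mark these points too. At most $14m$ points are marked. Let $K_i^*$ be the hull of the marked points of the $i$th block.

We claim that the sets $K_i^*$ determine the partition. Let $x$ be one of the $N$ points, and $\ell$ the vertical line through it. The line meets $K_i^*$ exactly when it meets $K_i$, and in the same order. Suppose that $K_i^*$ and $K_j^*$ are consecutive on $\ell$. A shortest segment between them is also shortest between $K_i$ and $K_j$, so its perpendicular bisector strictly separates $K_i$ from $K_j$. These bisectors cut $\ell$ into intervals, each containing exactly one nonempty set $K_i\cap\ell$. The interval containing $x$ identifies its block.

For $N\ge14m$ the number of partitions is therefore at most

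$$\sum_{q\le14m}\binom Nq C^q\le(CN/m)^{14m}.$$

A shattered set of this size satisfies $2^N\le2^m(CN/m)^{14m}$, which forces $N=O(m)$. $\square$

**Shattering Theorem.** *Let $m\ge2$ and $1\le p\le m$. Up to absolute constant factors, the VC dimension of the CoRD regions of size at most $m$ and depth at most $p$ is*

$$m\quad(n=2),\qquad m\log2p\quad(n=3),\qquad nm\log m\quad(n\ge4).$$

**Proof.** The case $n\ge4$ is known. The upper bound is in [2], and the lower bound, for a single polytope, is in [7]. In every dimension, one polytope with $m$ facets shatters $m$ points on a circle. With the Planar Theorem this settles $n=2$. Now let $n=3$.

*Upper bound.* Intersections of $k$ half-spaces in $\mathbb R^3$ have VC dimension at most $4k$, by Dobkin and Gunopulos [8]. Indeed, a shattered set is the vertex set of a polytope. The graph of this polytope is planar, so it has an independent set containing a quarter of the vertices. A half-space cuts off a connected set of vertices. Hence excluding exactly that independent set takes one half-space per vertex.

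There are at most $8^m$ choices for the depth and the numbers $m_k$. For each choice, Sauer's lemma bounds the number of labellings of $N\ge4m$ points by

$$\prod_k\sum_{i\le4m_k}\binom Ni\le\sum_{i\le4m}\binom{pN}i\le\Big(\frac{epN}{4m}\Big)^{4m}.$$

Comparing with $2^N$ gives $N=O(m\log2p)$.

*Lower bound.* We use dyadic boxes, as in the four-dimensional constructions of Pach and Tardos [12] and of [7]. The order of the list will replace the fourth coordinate.

We may assume $p\ge4$. Choose $L$ with $2^{L+1}\le p<2^{L+2}$, and put $q=\lfloor m/2^{L+1}\rfloor$. Identify binary words of length $L$ with integers, most significant digit first.

Consider the triples $(g,u,v)$, where $0\le g<q$ and $u,v$ are binary words of total length $L-1$. There are $qL2^{L-1}\ge mL/8$ of them. Each determines two integer intervals,

$$I=\{g2^L+a: a\text{ begins with }u0\}=[\alpha,\beta],\qquad J=\{t:t\text{ begins with }v0\},$$

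and a point $x=(4^\alpha,4^{-\beta},4^{\min J})$. Distinct triples give distinct points. For integers $s,t$, the half-space

$$G_{s,t}=\{x:4^{-s}x_1+4^sx_2+4^{-t}x_3<4\}$$

contains this point exactly when $s\in I$ and $t\ge\min J$.

Let arbitrary labels $b(g,u,v)$ be given. For each $g$, consider words $a,t$ of length $L$ and a bit $c$ satisfying

$$a_i+t_{L+1-i}+c\equiv b(g,\ a_1\dots a_{i-1},\ t_1\dots t_{L-i})\pmod2,\qquad i=1,\dots,L. \tag{5.1}$$

Given $g$, $t$ and $c$, these equations determine $a_1,a_2,\dots$ in turn. For every solution put $G_{g2^L+a,\,t}$ in a list, with label $c$. Order the list by increasing $t$, and then by $c$. It has $2^{L+1}$ blocks of $q$ half-spaces, with labels $0,1,0,1,\dots$. With default label 0 it defines a CoRD region of size at most $m$ and depth at most $p$.

Fix a triple $(g,u,v)$, where $u$ has length $i-1$. Exactly one solution for this $g$ has $a$ beginning with $u0$ and $t$ beginning with $v0$. Indeed, equation $i$ forces $c=b(g,u,v)$. Equations $i-1,\dots,1$ then determine the remaining digits of $t$, and equations $i+1,\dots,L$ determine the remaining digits of $a$.

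The half-space of this solution contains $x$ and has $t\in J$. Every other listed half-space containing $x$ has $t>\max J$, and so comes later. Thus $x$ receives the label $b(g,u,v)$, and the points are shattered. $\square$

**Remark.** Depth affects the order of the VC dimension only in dimension three. A list is a tree of hyperplane cuts, so such trees with $m$ leaves have VC dimension $\Theta(m)$ in the plane but $\Omega(m\log m)$ in three-space.

## §6 The Hypotheses of the Main Theorem

We first show that the density cannot be dropped in $\mathbb R^3$. By embedding, the same is true in all higher dimensions.

**Theorem.** *Let $X=(a,a^2,t)$, with $(a,t)$ uniform in the unit square, and let the labels be random. There is a sequence $m_N=o(N)$ such that, with probability tending to 1, some CoRD region of size at most $m_N$ has training error zero.*

**Proof.** To a rectangle $R=[a_0-\frac w2,a_0+\frac w2]\times[t_0,t_0+h]$ attach

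$$R^+=[a_0-w,a_0+w]\times[t_0,t_0+2h],\qquad G_R=\{t\le t_0+2h-4h(a-a_0)^2/w^2\}.$$

The set $G_R$ is cut out by a half-space of $\mathbb R^3$. It contains $R$, and its part with $t\ge t_0$ lies in $R^+$.

Call $R$ *pure* if all examples in $R^+$ have the same label. Suppose that pure rectangles cover the examples. List the sets $G_R$ by increasing $t_0$, each with its label. The first $G_R$ containing an example $(a,t)$ has $t_0\le t$. The example therefore lies in $R^+$ and is correctly classified.

Fix $k\ge2$ and put $J=\lceil e^{2k}\log k\rceil$. For $j=1,\dots,J$, tile the square by a grid with $\lceil N^{j/(J+1)}\rceil$ columns and $\lceil N^{1-j/(J+1)}/k\rceil$ rows. Each $R^+$ has area $(4k+o(1))/N$. Apart from $o(N)$ boundary tiles, a tile is pure with probability at most $2e^{-2k}+o(1)$. So the expected number of pure tiles is at most $(2\log k+1+o(1))N/k$.

Consider the $J$ tiles containing a given example. Their enlargements $R^+$ meet pairwise in area $o(1/N)$. The probability that a given $i$ of these enlargements contain no example of the opposite label therefore tends to $e^{-2ki}$. By inclusion–exclusion, the probability that none of the $J$ tiles is pure tends to $(1-e^{-2k})^J\le1/k$.

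Give each uncovered example a tiny pure rectangle of its own. The expected size of the list is at most $(2\log k+2+o(1))N/k$. Since $k$ is arbitrary, the least size of a correct list has expectation $o(N)$. Markov's inequality completes the proof. $\square$

General two-layer nets need the logarithm even on uniform inputs. The argument uses random unions, in the spirit of Eisenstat and Angluin [9].

**Theorem.** *There are absolute constants $c_0,c_1>0$ with the following property. Draw $N=\lfloor c_0m\log m\rfloor$ uniform points of $[0,1]^n$ with random labels. With probability tending to 1 as $m\to\infty$, some two-layer net with $2m$ hidden neurons has training error at most $\frac12-c_1$.*

**Proof.** Let $r=\lfloor m^{1/3}\rfloor$. For $1\le i\le m$ and $1\le j\le r$, define strips of volume $1/(16m)$ by

$$T_{ij}=\Big\{x\in[0,1]^n:\ 0\le x_2-\frac{jx_1}{2r}-\frac{i-1}{2m}<\frac1{16m}\Big\}.$$

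For $\sigma\in\{1,\dots,r\}^m$ put $S_\sigma=\bigcup_iT_{i\sigma(i)}$. On the cube, the indicator of a strip is a difference of two neurons. Hence $2m$ hidden neurons implement $S_\sigma$ there.

Distinct strips with the same $j$ are disjoint. If $|j-j'|=d\ge1$, then $T_{i'j'}$ covers at most a fraction $r/(8md)$ of $T_{ij}$. It meets $T_{ij}$ for at most $2md/r$ values $i'\ne i$.

Let $Z_{ij}$ be the sum, over $i'\ne i$, of the fractions of $T_{ij}$ covered by $T_{i'\sigma(i')}$. For uniformly random $\sigma$, this is a sum of independent terms in $[0,r/(8m)]$, with mean at most $1/4$. By Hoeffding's inequality,

$$\Pr(Z_{ij}>1/3)\le e^{-8m/(9r^2)}.$$

So for large $m$, at least half of all $\sigma$ have $Z_{ij}\le1/3$ for every $i$ and $j$. From these we can greedily select at least $r^{m/2}/2^{m+1}$ sequences that differ pairwise in at least $m/2$ places.

Let $\sigma$ and $\sigma'$ be two selected sequences, and let $\sigma(i)\ne\sigma'(i)$. At least a fraction $\frac13-\frac r{8m}\ge\frac14$ of $T_{i\sigma(i)}$ lies outside $S_{\sigma'}$ and outside the other strips of $\sigma$. Summing over such $i$ shows that $S_\sigma\setminus S_{\sigma'}$ has volume at least $1/128$.

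If $c_0$ is small, we can keep $\lceil e^{N/300}\rceil$ of the selected regions. Two given ones agree on the sample with probability at most $e^{-N/128}$. So with probability tending to 1 they all label the sample differently. By Sauer's lemma they then shatter a subset of at least $\delta N$ sample points, where $\delta>0$ is absolute.

Choose this subset from the inputs alone. Then choose a region that fits its labels, without looking at the remaining labels. By the law of large numbers, the training error of this region is at most $(1-\delta)/2+o(1)$ in probability. Take $c_1=\delta/4$. $\square$
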